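\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_a}
\newcommand{\pmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1. ``#2''}\ }

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Stability Margins and Finite Element Models]{Stability Margins Shared by a Boundary Controlled Heat Equation and Its Finite Element Models}
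\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fine a mesh must be if a stability margin $\alpha$ is to hold both for a PDE and for its Galerkin models. The plant is the 1D heat equation with Neumann boundary control, observed through its integral over $(0,a)$ with $a<1$ Diophantine. The models are obtained from the extended system, and the controllers are real, linear, time-invariant and finite-dimensional. For linear elements on uniform meshes, the best margin that one controller of any order can give to the PDE and to the models with $N$ and $2N$ elements is asymptotic to $(\log N/c_*)^2$, where $c_*=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)$. For elements of any fixed degree on quasi-uniform meshes fitted to the sensor, a controller common to the PDE and a single model exists already when $N$ is polynomial in $\alpha$, but its order is then at least exponential in $\sqrt\alpha$. The robust regulator of Phan and Paunonen, with identity weights and without model reduction, attains the constant $c_*$. On $hp$ spaces it needs only $O(\alpha)$ unknowns.
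\end{abstract}

\maketitle

\section{Introduction}

We consider the boundary control system
\begin{subequations}\label{eq-heat}
\begin{align}
w_t(\xi,t)&=w_{\xi\xi}(\xi,t),\qquad 0<\xi<1,\\
w_\xi(0,t)&=0,\qquad w_\xi(1,t)=u(t),\\
y(t)&=\int_0^a w(\xi,t)\,d\xi,
\end{align}
\end{subequations}
where $a\in(0,1)$ satisfies a Diophantine condition. This is the heat equation of \cite[Section 4.2]{PhaPau} with a sensor of the type used in the numerical examples of that article.

Phan and Paunonen \cite{PhaPau} construct robust regulators for such systems by solving Riccati equations on a Galerkin model of an extended system. Their Theorem 3.1 yields a prescribed stability margin $\alpha$ when the Galerkin order $N$ and the reduction order $r$ are high enough. Their simulations test the controller on a second, finer model. Finding bounds for these orders is posed as an open problem in \cite[Section 6]{PauPha}. The aim of this paper is to determine how large $N$ has to be, and whether any other design could do better.

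Galerkin-based compensator design goes back at least to \cite{Ito,Mor}, and it was recently extended to unbounded input and output operators in \cite{NatPau}. These results guarantee success for all sufficiently large orders. Sufficient conditions for regulators based on exact eigenfunctions are given in \cite{LiFriWei}, and bounds of the form $e^{c\sqrt\alpha}$ for rapidly stabilizing state feedbacks in \cite{XiaXiaZha}. The closest necessary conditions that we know concern finite-dimensional systems. The articles \cite{Tsi,Zen23} construct exponentially close pairs of systems with no common static stabilizing feedback. For the pairs of \cite{Zen23}, dynamic feedback can remove the obstruction \cite{Zen26}.

We prove lower bounds that cover dynamic output feedback and do not depend on the design method. They apply even to a designer who knows the PDE exactly. All controllers below are real, linear, time-invariant and finite-dimensional. Set
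\[
c_*=\frac{2\sqrt2}{\pi}\log(1+\sqrt2)=0.7935\ldots
\]
For uniform linear elements, a controller of any order with margin $\alpha$ on the PDE and on the models with $N$ and $2N$ elements needs $N\ge e^{(c_*-o(1))\sqrt\alpha}$. The design of \cite{PhaPau}, with identity weights and no model reduction, attains this bound. Thus, on the exponential scale, each further mode to be moved multiplies the number of elements by $e^{\pi c_*}\approx12.1$.

If only one model is involved, then the mesh can be traded for controller order. For elements of any fixed degree on the meshes of Section \ref{sec-gal}, common controllers exist with $N$ polynomial in $\alpha$, but their order $n$ satisfies $nN\ge e^{\sqrt\alpha/c}$. The obstruction is tied to the fixed degree: on a geometric $hp$ space the design of \cite{PhaPau} succeeds with $O(\alpha)$ unknowns.

No single mode is responsible for these bounds, since the residues of the transfer function are only polynomially small. The proof uses the logarithm of the quotient of the two closed-loop characteristic functions. Alternating residues force this logarithm to be small on a relatively dense set of real points, and a sampling argument then makes it small in a large region.

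Several ingredients are classical. Simultaneous stabilization of two plants reduces to interpolation by a zero-free function \cite{YouBonLu,VidVis}, and such interpolation can force a high order \cite{SmiSon}. Theorems on omitted values are used for three plants in \cite{Blo}. Lemma \ref{lem-Qlarge} is a duality estimate for the additive robustness problem of \cite{Glo}, and Lemma \ref{lem-ric} uses the moment method of \cite{FatRus}.

The setting is fixed in Section \ref{sec-set} and the results are stated in Section \ref{sec-main}. Section \ref{sec-err} describes the Galerkin error. The lower bounds are proved in Section \ref{sec-low} and the upper bounds in Section \ref{sec-up}.

\subsection*{Notation}
The letter $c$ denotes positive constants, which may change from line to line. They may depend on the fixed data and on compact sets fixed in an argument, but not on $N$, $\alpha$ or the controller. We write $(f_1,f_2)=\int_0^1f_1f_2\,d\xi$ without conjugation, $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, and $\one$ for the indicator function of $(0,a)$. The complex variables $s$ and $\zeta$ are always related by $s=-\zeta^2$.

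\section{The boundary control system and its Galerkin models}\label{sec-set}

\subsection{Boundary control system}
The following assumption is in force throughout.

\smallskip
$\bullet$ Assumption {\sf I1}: $0<a<1$, and $|\sin(j\pi a)|\ge c^{-1}j^{-c}$ for all $j\ge1$.
\smallskip

It holds for almost every $a$ and for every irrational algebraic $a$. For rational $a$ some mode is unobservable, so large margins are impossible.

Let $A_0$ be the Neumann Laplacian on $L^2(0,1)$. Its eigenvalues are $-\lambda_j$ with $\lambda_j=j^2\pi^2$, and we denote its orthonormal eigenfunctions by $e_j$. Let $C_0w=(w,\one)$. The transfer function of \eqref{eq-heat} is
\[
P(s)=\frac{H(s)}{D(s)}=\sum_{j\ge0}\frac{\rho_j}{s+\lambda_j},\qquad H(s)=\frac{\sin a\zeta}{\zeta},\qquad D(s)=-\zeta\sin\zeta,
\]
where $\rho_0=a$ and $\rho_j=2(-1)^j\sin(j\pi a)/(j\pi)$. It is bounded on
\[
\Omega=\{s\in\C\mid\dist(s,\sigma(A_0))\ge1\}.
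\]

\subsection{The extended system}
Fix $\eta>0$, and let $g$ solve $g''=\eta g$, $g'(0)=0$, $g'(1)=1$. As in \cite{PhaPau}, the state $x=(w-gu,u)^\top$ and the input $\kappa=\dot u-\eta u$ give the system
\[
A=\pmat{A_0&0\\0&\eta},\qquad B=\pmat{-g\\1},\qquad C=\pmat{C_0&C_0g}.
\]
Its transfer function is $P(s)/(s-\eta)$. We refer to this system as \emph{the PDE}.

\subsection{Galerkin approximation}\label{sec-gal}
Let $V_0^N\subset H^1(0,1)$ be spanned by finitely many real functions, and assume that it contains the constants. Let $A_0^N$ be the Galerkin approximation of $A_0$. Its eigenvalues are $-\lambda_j^N$, where $0=\lambda_0^N<\lambda_1^N\le\cdots$. Let $\pi_N$ be the $L^2$ projection onto $V_0^N$, and put $g^N=\pi_Ng$.

The \emph{model} $(A^N,B^N,C^N)$ of \cite{PhaPau} is obtained by replacing $(A_0,g)$ with $(A_0^N,g^N)$. Its transfer function is $P_N(s)/(s-\eta)$, where
\[
P_N(s)=C_0\big[g^N-(s-\eta)(s-A_0^N)^{-1}g^N\big].
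\]
We consider two classes of finite element spaces.

\smallskip
$\bullet$ Assumption {\sf A1}: $V_0^N$ consists of the continuous piecewise polynomials of a fixed degree $p\ge1$ on a mesh of $N$ intervals, each of length at most $c/N$. If $p\ge2$, then $a$ is a node.

$\bullet$ Assumption {\sf A2}: Assumption {\sf A1} holds with $p=1$ and a uniform mesh.

\subsection{Controllers and stability margins}
A \emph{controller} of order $n\ge1$ is a system
\[
\dot z=\cG_1z+\cG_2e,\qquad\kappa=Kz
\]
on $\R^n$, where $e=y-y_{\mathrm{ref}}$.

\begin{definition}
A controller \emph{has margin $\alpha$} for the PDE, or for a model, if the spectrum of the corresponding closed-loop operator $A_e$ lies in $\{\re s<-\alpha\}$.
\end{definition}

Since the semigroups are analytic, this means that $A_e+\alpha I$ is exponentially stable. Write the transfer function from $e$ to $u$ as $-k=-k_1/k_0$, where $k_0=(s-\eta)\det(s-\cG_1)$ and $\deg k_1<n$. Let $D_N=\det(s-A_0^N)$. By the Weinstein--Aronszajn formula \cite[Section IV.6]{Kat}, the two closed-loop spectra are the zero sets of
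\[
\chi=Dk_0(1+Pk)=Dk_0+Hk_1\qquad\text{and}\qquad\chi_N=D_Nk_0(1+P_Nk).
\]
We will use the closed-loop transfer functions
\[
Q=\frac{k}{1+Pk}=\frac{Dk_1}{\chi},\qquad Q_N=\frac{k}{1+P_Nk}=\frac{D_Nk_1}{\chi_N}.
\]
They satisfy
\begin{equation}\label{eq-ratio}
1+(P_N-P)Q=\frac{1}{1-(P_N-P)Q_N}=\frac{\chi_ND}{\chi D_N}.
\end{equation}
If the controller has margin $\alpha$ for the PDE, then $Q/D$ is holomorphic in $\{\re s>-\alpha\}$ and
\begin{equation}\label{eq-interp}
(Q/D)(-\lambda_j)=1/H(-\lambda_j)\qquad\text{whenever }\lambda_j<\alpha.
\end{equation}
For a controller with margin $\alpha$ for the model we define the \emph{complexity}
\[
\Theta=\min\Big\{n,\ \log\Big(3+\sup_{\re s>-\alpha}|Q_N(s)|\Big)\Big\}.
\]
It does not increase when $\alpha$ is decreased.

\section{Main results}\label{sec-main}

\subsection{Arbitrary controllers}

\begin{theorem}\label{the-order}
Let {\sf I1} and {\sf A1} hold. There are $c,\delta,N_0>0$ such that the following hold for $N\ge N_0$ and $\alpha\ge1$.

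(i) Every controller with margin $\alpha$ for both the PDE and the model satisfies
\[
\min\{\sqrt\alpha,N^\delta\}\le c\log(N\Theta)\le c\log(Nn).
\]

(ii) If $\sqrt\alpha\le N^\delta$, then such a controller exists.
\end{theorem}

The next theorem gives the exact constant. Its first part has no restriction on the order or the gain.

\begin{theorem}\label{the-sharp}
Let {\sf I1} and {\sf A2} hold.

(i) Let $\alpha^*_N$ be the supremum of the margins that a single controller can have for the PDE and for the two models with $N$ and $2N$ elements. Then
\[
\lim_{N\to\infty}\frac{\sqrt{\alpha^*_N}}{\log N}=\frac1{c_*}.
\]

(ii) Suppose that, along a sequence $N\to\infty$, controllers with $\Theta=N^{o(1)}$ have margins $\alpha$ for the PDE and for the model with $N$ elements. Then $c_*\sqrt\alpha\le(1+o(1))\log N$.
\end{theorem}

\subsection{The Riccati-based controller}
Fix the frequencies and the polynomial degrees of the reference signals. Let $(G_1,G_2)$ on $Z_0$ be the internal model of \cite[Section 3.1]{PhaPau}. It is a real controllable pair with $\sigma(G_1)\subset i\R$. Put
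\[
A_c=\pmat{G_1&G_2C^N\\0&A^N},\qquad B_c=\pmat{0\\B^N}.
\]
Let $\Sigma_N$ and $\Pi_N$ be the stabilizing solutions of
\begin{subequations}\label{eq-ric}
\begin{align}
(A^N+\alpha_1)\Sigma_N+\Sigma_N(A^N+\alpha_1)^*-\Sigma_N(C^N)^*C^N\Sigma_N&=-I,\label{eq-ricf}\\
(A_c+\alpha_2)^*\Pi_N+\Pi_N(A_c+\alpha_2)-\Pi_NB_cB_c^*\Pi_N&=-I.
\end{align}
\end{subequations}
Set $L^N=-\Sigma_N(C^N)^*$ and $K^N=-B_c^*\Pi_N$. Without model reduction, the controller of \cite{PhaPau} is
\begin{equation}\label{eq-con}
\begin{aligned}
\dot z_1&=G_1z_1+G_2e,\\
\dot z_2&=A^Nz_2+B^N\kappa-L^N(e-C^Nz_2),\qquad\kappa=K^N(z_1,z_2)^\top.
\end{aligned}
\end{equation}
The choice $\alpha_1=\alpha_2=\alpha+3$ will be called the \emph{standard design}. Other weights are also allowed in \cite{PhaPau}. By the separation principle, all these controllers have margin $\min\{\alpha_1,\alpha_2\}$ for their own model. By the internal model principle, they solve the Robust Output Regulation Problem whenever they stabilize the PDE \cite[Section 2]{PauPha}.

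\begin{theorem}\label{the-ric}
Let {\sf I1} hold. There are $c,N_0>0$ such that the following hold for all large $\alpha$.

(i) Under {\sf A1}, if $N\ge\alpha^ce^{c_*\sqrt\alpha}$, then the standard design is well defined and has margin $\alpha$ for the PDE.

(ii) Under {\sf A1}, if $N_0\le N\le e^{\sqrt\alpha/c}$, then \eqref{eq-con} does not have margin $\alpha$ for the PDE, for any real weights and any $\alpha_1,\alpha_2\ge\alpha$ for which it is defined. Under {\sf A2}, for each $\theta>0$ and all $\alpha$ large in terms of $\theta$, the standard design fails to give this margin whenever $N_0\le N\le e^{(c_*-\theta)\sqrt\alpha}$.

(iii) Let $V_0^N$ consist of the continuous piecewise polynomials of degree $m$ on the mesh with nodes $1-2^{-i}$, $0\le i\le m$, and $1$. If $m\ge c\sqrt\alpha$, then the standard design has margin $\alpha$ for the PDE. Hence $\dim V_0^N=O(\alpha)$ suffices.
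\end{theorem}

\section{The error of the Galerkin model}\label{sec-err}

Let $\sigma_\eta(f_1,f_2)=(f_1',f_2')+\eta(f_1,f_2)$. Denote by $f^\perp$ the error in the Ritz projection of $f$ onto $V_0^N$ with respect to $\sigma_\eta$. Define
\begin{gather*}
T=(\eta-A_0)^{-1},\qquad T_N=(\eta-A_0^N)^{-1}\pi_N,\qquad S_N=(I+(s-\eta)T_N)^{-1},\\
v=-(s-\eta)(s-A_0)^{-1}g,\qquad\psi=(s-A_0)^{-1}\one,\qquad d_N=C_0(g^N-g).
\end{gather*}
Since $(T-T_N)f=(Tf)^\perp$, the resolvent identity gives
\[
(s-A_0)^{-1}f-(s-A_0^N)^{-1}\pi_Nf=S_N\big[(s-A_0)^{-1}f\big]^\perp.
\]
In particular $S_N\one=(\eta-A_0)\psi+(s-\eta)S_N\psi^\perp$. As $P=C_0(g+v)$, we obtain
\begin{equation}\label{eq-err}
\begin{aligned}
P_N-P&=d_N-(S_Nv^\perp,\one)\\
&=d_N-\sigma_\eta(v^\perp,\psi^\perp)-(s-\eta)(v^\perp,S_N\psi^\perp).
\end{aligned}
\end{equation}

Let $t_j$ be the maximum of $|(f,f^\perp)|$ over real unit vectors $f$ in the span of $e_0,\dots,e_j$. The min-max principle gives $\lambda_j\le\lambda_j^N$. Applied to the Ritz projection of this span, it also gives
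\begin{equation}\label{eq-minmax}
\lambda_j^N+\eta\le\frac{\lambda_j+\eta}{1-2t_j}\qquad\text{if }t_j<\tfrac12.
\end{equation}

Under {\sf A1} we put $\eps=N^{-2p}+|d_N|$. Then $N^{-2p}\le\eps\le cN^{-2}$.

\begin{lem}\label{lem-fem}
Let {\sf A1} hold. There are an integer $\nu\ge2$ and $\delta_0>0$ such that the following hold for large $N$, for $1\le j\le N^{\delta_0}$, and for $s\in\Omega$ with $|s|\le N^{\delta_0}$.

(a) $0<\lambda_j^N-\lambda_j\le c\eps j^\nu\le\frac12$.

(b) $|P_N(s)-P(s)|\le c\eps|s|^\nu$.

(c) The maximum of $|P_N-P|$ on the circle $|s+\lambda_1|=1$ is at least $\eps/c$.

(d) Under {\sf A2}, $P_N(s)-P(s)=\Delta(s)/(12N^2)+O(N^{-5/2}|s|^\nu)$, where
\[
\Delta(s)=s^2P'(s)+(s-\eta)P(s)-\eta^2\,\frac{P(s)-P(\eta)}{s-\eta}.
\]
\end{lem}

\begin{proof}
(a) We have $(f,f^\perp)=\sigma_\eta((Tf)^\perp,f^\perp)$, so $t_j\le cN^{-2p}j^{2p+2}$. The upper bound follows from \eqref{eq-minmax}. The span of the first $j+1$ discrete eigenfunctions contains a unit vector orthogonal to $e_0,\dots,e_{j-1}$. If $\lambda_j^N=\lambda_j$, this vector is a multiple of $e_j$. This is impossible, because $e_j$ is not a piecewise polynomial.

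(b) The equations $v''=sv+(s-\eta)g$ and $\psi''=s\psi-\one$ bound each fixed derivative of $v$ and $\psi$ on $(0,a)$ and on $(a,1)$ by $c|s|^c$. Hence $v^\perp$ and $\psi^\perp$ are $O(N^{-p}|s|^c)$ in $H^1$ and $O(N^{-p-1}|s|^c)$ in $L^2$. By (a), $\|S_N\|\le c|s|$. Therefore \eqref{eq-err} gives
\begin{equation}\label{eq-err2}
P_N-P=d_N+O(N^{-2p}|s|^c).
\end{equation}

(c) Write the normalized discrete eigenfunction for $\lambda_1^N$ as $te_1+f$ with $f\perp e_0,e_1$. Then
\[
\lambda_1^N-\lambda_1=\|f'\|^2-\lambda_1\|f\|^2\ge\tfrac34\|f'\|^2,
\]
so $|t|\to1$. On $[\frac18,\frac38]$ the function $e_1^{(p+1)}$ is bounded away from zero. On an element of length $h$ in this interval, the squared $L^2$ distance from $e_1'$ to the polynomials of degree less than $p$ is thus at least $h^{2p+1}/c$. Summing and using H\"older's inequality gives $\lambda_1^N-\lambda_1\ge N^{-2p}/c$.

The only residue of $(s+\lambda_1^N)(P_N-P)$ inside the circle is $-\rho_1(\lambda_1^N-\lambda_1)$. So the maximum is at least $N^{-2p}/c$. By \eqref{eq-err2} it is also at least $|d_N|-cN^{-2p}$. These two bounds imply (c).

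(d) In this case $d_N=-(g-g^N,\one-\pi_N\one)=O(N^{-5/2})$. The last term of \eqref{eq-err} is $O(N^{-4}|s|^c)$.

Let $I_N$ denote nodal interpolation. The function $(f-I_Nf)'$ is orthogonal to all piecewise constants. Hence the Ritz projection of $f$ differs from $I_Nf$ by at most $c\|f-I_Nf\|$ in $H^1$, and
\begin{align*}
\sigma_\eta(v^\perp,\psi^\perp)&=\big((v-I_Nv)',(\psi-I_N\psi)'\big)+O(N^{-4}|s|^c)\\
&=\frac{(v'',\psi'')}{12N^2}+O(N^{-3}|s|^c).
\end{align*}
The second equality is Taylor's formula on each element. The element containing $a$ contributes $O(N^{-3}|s|^c)$. Finally, $(g,e_j)(\one,e_j)=\rho_j/(\lambda_j+\eta)$, and partial fractions give
\[
-(v'',\psi'')=(s-\eta)\sum_{j\ge0}\frac{\lambda_j^2\rho_j}{(\lambda_j+\eta)(s+\lambda_j)^2}=\Delta(s).\qedhere
\]
\end{proof}

From here to the end of Section \ref{sec-low} we assume that {\sf A1} holds, that $N$ and $\alpha$ are large, and that $\sqrt\alpha\le N^\delta$. The number $\delta>0$ is fixed so small that Lemma \ref{lem-fem} applies for $|s|\le\alpha^2$, and that $\eps\alpha^c\to0$ for the finitely many exponents arising in this section.

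We account for the displacement of the poles by the function
\[
\ell(s)=\sum_{0<\lambda_j\le2\alpha}\int_{\lambda_j}^{\lambda_j^N}\Big(-\frac st\Big)^{\nu}\frac{dt}{s+t}.
\]
Then $e^{\ell}$ is the product of the factors $(s+\lambda_j^N)/(s+\lambda_j)$ and the exponential of a real polynomial. Lemma \ref{lem-fem}(a) gives
\begin{equation}\label{eq-ell}
|\ell(s)|\le c\eps|s|^\nu\qquad\text{for }s\in\Omega.
\end{equation}

\begin{lem}\label{lem-nodes}
There are constants $G$ and $\nu'$ with the following property. Every subinterval of $[-\sqrt\alpha,\sqrt\alpha]$ of length $G$ contains a point $\zeta$ such that $s=-\zeta^2$ satisfies
\[
P_N(s)=P(s),\qquad\ell(s)\in\R,\qquad|\ell(s)|\le c\eps|\zeta|^{\nu'}.
\]
Moreover, $P_N-P$ has no zeros in $(-\lambda_j^N,-\lambda_j)$ for $0<\lambda_j\le2\alpha$.
\end{lem}

We call the points $s$ provided by this lemma \emph{sampling points}.

\begin{proof}
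Let $0<\lambda_i\le2\alpha$. On the disc $|s+\lambda_i|\le1$ the functions $f=(s+\lambda_i)P$ and $f_N=(s+\lambda_i^N)P_N$ are holomorphic. By the maximum principle, $|f|\le c$ and $|f_N-f|\le c\eps i^c$ there. Consequently $|f-\rho_i|\le|\rho_i|/2$ on a concentric disc of radius $|\rho_i|/c$.

By {\sf I1}, this smaller disc contains $-\lambda_i^N$, and $f_N/f=1+O(\eps i^c)$ on it. In particular, the residue of $P_N$ at $-\lambda_i^N$ has the sign of $\rho_i$. Every real zero $s$ of $P_N-P$ with $|s+\lambda_i|\le1$ satisfies
\begin{equation}\label{eq-quot}
\frac{s+\lambda_i^N}{s+\lambda_i}=1+O(\eps i^c).
\end{equation}
Indeed, in the smaller disc the quotient equals $f_N(s)/f(s)$, and outside it we use Lemma \ref{lem-fem}(a). This proves the last claim of the lemma.

Now let $j\ge1$, $\lambda_{j+1}\le\alpha$ and $\rho_j\rho_{j+1}<0$. At the two ends of $(-\lambda_{j+1},-\lambda_j^N)$ the function $P_N-P$ tends to infinity with the signs of $-\rho_{j+1}$ and $-\rho_j$. It therefore has a zero $s$ in this interval. At most one term of $\ell(s)$ has $|s+\lambda_i|<1$. That term is bounded by a constant times the modulus of the logarithm of \eqref{eq-quot}. The other terms are bounded as in \eqref{eq-ell}.

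Finally, $\rho_j\rho_{j+1}<0$ unless $(ja,(j+1)a)$ contains an integer. Among $i$ consecutive indices there are at most $ai+1$ such exceptions. Since $a<1$, the admissible indices have bounded gaps.
\end{proof}

\section{Lower bounds}\label{sec-low}

\subsection{The quotient of the characteristic functions}

\begin{lem}\label{lem-F}
Suppose that a controller has margin $\alpha$ for the PDE and for the model. Then there is a holomorphic function $F$ on $\{\re s>-\alpha\}$, real on the real axis, such that
\begin{equation}\label{eq-F}
e^{F}=e^{\ell}\big(1+(P_N-P)Q\big),
\end{equation}
and $F=\ell$ at the sampling points. For every compact $\cK\subset\{\re s>-1\}$ and all large $\alpha$ the following hold.

(a) $|F|\le c(\Theta+\alpha)^3$ on $\alpha\cK$.

(b) If {\sf A2} holds and the controller also has margin $\alpha$ for the model with $2N$ elements, then $|F|\le\exp(c\alpha^{1/4})$ on $\alpha\cK$.
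\end{lem}

\begin{proof}
\step{1}{Reduction to a circle}
By \eqref{eq-ratio}, the right side of \eqref{eq-F} is holomorphic and has no zeros in the half-plane. It is real on the real axis and equals $e^\ell>0$ at the sampling points. This defines $F$.

Choose concentric discs $\cD_1\Subset\dots\Subset\cD_5\Subset\{\re s>-1\}$ with real centre and with $\cK\cup\{0\}\subset\cD_1$. There is a sampling point $s_*=O(1)$, and $|F(s_*)|\le1$. By the Borel--Carath\'eodory inequality it suffices to bound $\re F$, either from above or from below, on one concentric circle $\Gamma$ between $\alpha\partial\cD_2$ and $\alpha\partial\cD_3$.

\step{2}{Bounded gain or bounded order}
Choose $\Gamma\subset\Omega$. Then $|\ell|\le1$ and $|P_N-P|\le1$ on $\Gamma$. By \eqref{eq-ratio},
\[
-1-\log(1+|Q_N|)\le\re F\le1+\log(1+|Q|).
\]
To prove (a) it remains to show that $\log|Q|\le c(n+\alpha)^3$ on $\Gamma$.

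A nonzero sum $\sum_j p_j(\zeta)e^{i\beta_j\zeta}$ with polynomials $p_j$ and $\beta_j\in[-1,1]$ has at most $\sum_j(1+\deg p_j)+2t/\pi$ zeros in $|\re\zeta|\le t$ \cite[Part III, Problem 206.2]{PolSze}. The function $\zeta\chi(-\zeta^2)$ is such a sum, with four terms of degree at most $2n+4$. So $\chi$ has at most $c(n+t)$ zeros in $|s|\le t^2$.

All zeros $s_i$ of $\chi$ lie in $\{\re s<-\alpha\}$. Hence $\sum_i|s-s_i|^{-1}\le c(n+\alpha)$ for $s\in\Gamma$. Since $\chi$ has order $\frac12$, Hadamard's factorization gives
\[
|\chi(s')/\chi(s)|\le\exp\big(c(n+\alpha)|s'-s|\big),\qquad s\in\Gamma,\ s'\in\C.
\]
We have $\deg k_1<n$ and $k_1(-\lambda_j)=\chi(-\lambda_j)/H(-\lambda_j)$. Lagrange interpolation at $-\lambda_0,\dots,-\lambda_{n-1}$ and {\sf I1} now yield $|k_1/\chi|\le\exp(c(n+\alpha)^3)$ on $\Gamma$. The same bound follows for $Q=Dk_1/\chi$.

\step{3}{Two models}
Let $E=P_N-P$ and $\tilde E=P_{2N}-P$, and let $\tilde\ell$ be the function $\ell$ of the finer model. Define
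\[
h=\frac{\tilde E\,(1+EQ)}{\tilde E-E},\qquad\text{so that}\qquad h-1=\frac{E\,(1+\tilde EQ)}{\tilde E-E}.
\]
Let $W_1,W_2,W_3$ be the products of $N^2D^3e^{\ell+\tilde\ell}$ with $E$, $\tilde E$ and $\tilde E-E$. They are holomorphic and bounded by $e^{c\sqrt\alpha}$ on $\alpha\cD_5$. By Lemma \ref{lem-fem}(d), they are bounded away from zero at a fixed point $s_0\ge1$ with $\Delta(s_0)\ne0$.

Let $\mathcal Z$ consist of their zeros in $\alpha\cD_4$ and of the eigenvalues of $A_0$, $A_0^N$ and $A_0^{2N}$ in that disc. Let $\varrho(s)$ be the distance from $s$ to $\mathcal Z\cup\alpha\partial\cD_4$. The Poisson--Jensen formula and Harnack's inequality give
\[
\#\mathcal Z\le c\sqrt\alpha,\qquad\big|\log|W_i(s)|\big|\le c\sqrt\alpha\,\log\frac{c\alpha}{\varrho(s)}\quad\text{on }\alpha\cD_3.
\]
The set $\{\varrho<t\}\cap\alpha\cD_3$ has area at most $c\min\{\sqrt\alpha\,t^2,\alpha^2\}$. The area integral of $1/\varrho$ over $\alpha\cD_3$ is therefore at most $c\alpha^{5/4}$. Averaging over the radius, we can choose $\Gamma$ with
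\[
\int_\Gamma\frac{|ds|}{\varrho(s)}\le c\alpha^{1/4}.
\]
Since $\varrho$ is $1$-Lipschitz, this forces $\varrho\ge\exp(-c\alpha^{1/4})$ on $\Gamma$. As $h=e^{F-\ell}W_2/W_3$, we get $\big|\log|h|-\re F\big|\le\alpha^c$ on $\Gamma$. The harmonic function $\re F$ takes the value $F(s_*)$ somewhere on $\Gamma$. At that point $\big|\log|h|\big|\le\alpha^c$.

On $\alpha\cD_4\setminus\mathcal Z$ the function $h$ is holomorphic and omits $0$ and $1$. Landau's inequality \cite{Hem} gives
\[
|h'|\le c\,|h|\,\big(1+\big|\log|h|\big|\big)/\varrho.
\]
Thus $\log(1+|\log|h||)$ varies by at most $c\alpha^{1/4}$ along $\Gamma$. It follows that $|\re F|\le\exp(c\alpha^{1/4})$ on $\Gamma$, which proves (b).
\end{proof}

\subsection{Sampling and interpolation}

\begin{lem}\label{lem-samp}
Let $G>0$ and let $\nu\ge1$ be an integer. For every sufficiently small $\tau>0$ there is $c_\tau$ with the following property. Let $M\ge2$ and $R\ge c_\tau\log M$. Let $f$ be holomorphic on $|\zeta|\le R$, real on the real axis and bounded by $M$. Suppose that every subinterval of $[-R,R]$ of length $G$ contains a point where $|f(\zeta)|\le(1+|\zeta|)^\nu$. Then
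\[
|f(\zeta)|\le c_\tau e^{2\tau|\zeta|}\qquad\text{for }|\zeta|\le R/4.
\]
\end{lem}

\begin{proof}
Take $c_\tau$ so large that $M\le e^{\tau R/16}$ and $R\ge4/\tau+4G$. Put
\[
\phi(\zeta)=f(\zeta)(2-i\tau\zeta)^{-\nu}e^{-\tau\zeta^2/R},\qquad M_0=\max\Big\{1,\max_{[-R/2,R/2]}|\phi|\Big\}.
\]
Consider the rectangle $|\re\zeta|\le R/2$, $0\le\im\zeta\le R/4$. On its top and on its vertical sides we have $|\phi e^{i\tau\zeta}|\le Me^{-3\tau R/16}\le1$. The maximum principle and the symmetry of $f$ give
\begin{equation}\label{eq-rect}
|f(\zeta)e^{-\tau\zeta^2/R}|\le M_0(2+\tau|\zeta|)^\nu e^{\tau|\im\zeta|}
\end{equation}
for $|\re\zeta|\le R/2$ and $|\im\zeta|\le R/4$.

In particular $|\phi|\le3\cdot4^\nu M_0$ in the part where $|\im\zeta|\le1/\tau$. Cauchy's estimate gives $|\phi'|\le3\cdot4^\nu\tau M_0$ on $[-R/4,R/4]$. On the rest of $[-R/2,R/2]$ we have $|\phi|\le1$. At the points in the hypothesis, $|\phi|\le(2/\tau)^\nu$. Therefore
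\[
M_0\le(2/\tau)^\nu+3\cdot4^\nu\tau GM_0.
\]
For small $\tau$ this gives $M_0\le2(2/\tau)^\nu$, and the claim follows from \eqref{eq-rect}.
\end{proof}

We encode the data in \eqref{eq-interp} by
\[
\mu_j=\frac{(-1)^j}{H(-j^2\pi^2)}=\frac{(-1)^jj\pi}{\sin(j\pi a)}\quad(j\in\Z\setminus\{0\}),\qquad\mu_0=\frac1a.
\]
By {\sf I1} this sequence grows at most polynomially.

\begin{lem}\label{lem-gap}
For every $t>0$ there is an even function $\varphi$, the Fourier transform of an element of $C_c^\infty(-t,t)$, such that $\sum_{j\in\Z}\mu_j\varphi(j\pi)\ne0$.
\end{lem}

\begin{proof}
The even distribution $m(\xi)=\sum_j\mu_je^{ij\pi\xi}$ on $\R/2\Z$ satisfies
\[
m(\cdot+a)-m(\cdot-a)=4\delta_1',
\]
where $\delta_1$ is the Dirac mass at $1$. If the claim fails, then $m$ vanishes on an interval around $0$. For each integer $j$, the distribution $m(\cdot+2ja)-m$ has finite support. Since $a$ is irrational, finitely many translates of the interval by multiples of $2a$ cover the circle. So $m$ has finite support. The coefficients of the first derivatives of Dirac masses in $m(\cdot+a)-m(\cdot-a)$ then sum to zero. This contradicts the displayed identity.
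\end{proof}

For $\beta=(J+\frac12)^2\pi^2$ with an integer $J\ge1$, define
\[
b_\beta(s)=\prod_{j=0}^J\frac{s+\lambda_j}{s+2\beta-\lambda_j},\qquad\Psi_\beta=\frac{D}{b_\beta}.
\]
Since $D=s\prod_{j\ge1}(1+s/\lambda_j)$, the function $\Psi_\beta$ is a product of linear factors with zeros in $(-\infty,-\beta)$. It is positive and increasing on $[-\beta,\infty)$, and $\Psi_\beta'/\Psi_\beta=O(\beta^{-1/2})$ on compact sets. Comparing a monotone Riemann sum with its integral gives
\begin{equation}\label{eq-cstar}
\log\Psi_\beta(0)=\frac{\sqrt\beta}{\pi}\int_0^1\log\frac{2-t^2}{t^2}\,dt+O(\log\beta)=c_*\sqrt\beta+O(\log\beta).
\end{equation}

\begin{lem}\label{lem-Qlarge}
For every $\theta>0$ there is a compact set $\cK\subset\{\re s>-1\}$ such that, for large $\alpha$, every controller with margin $\alpha$ for the PDE satisfies
\[
\max_{\alpha\cK}|Q|\ge e^{(2c_*-\theta)\sqrt\alpha}.
\]
\end{lem}

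\begin{proof}
Fix a small $t>0$ and take $\varphi$ from Lemma \ref{lem-gap}. Since $\varphi$ is even, $\varphi(\zeta)$ is an entire function of $s$. Let $\beta=(J+\frac12)^2\pi^2$ be the largest number of this form with $\beta\le(1-t)\alpha$. Let $\Gamma$ be the boundary of the half-disc $\re s>-\beta$, $|s+\beta|<\beta/t$.

We have $D'(0)=1$ and $D'(-\lambda_j)=(-1)^j/2$ for $j\ge1$. By \eqref{eq-interp} and the residue theorem,
\[
\frac{1}{2\pi i\,\Psi_\beta(0)^2}\int_\Gamma\frac{Q\varphi}{b_\beta^2}\,ds=\sum_{|j|\le J}\mu_j\varphi(j\pi)\,\frac{\Psi_\beta(-j^2\pi^2)^2}{\Psi_\beta(0)^2}.
\]
The last quotient lies in $(0,1]$ and tends to $1$ for each $j$. By dominated convergence the sum has a nonzero limit.

On the straight part of $\Gamma$ we have $|b_\beta|=1$, and on the arc $|b_\beta|\ge(\frac{1-t}{1+t})^{J+1}$. Also $|\varphi|\le ce^{t|\zeta|}\le ce^{\sqrt{2t\alpha}}$ on $\Gamma$. By \eqref{eq-cstar},
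\[
\log\max_\Gamma|Q|\ge\big(2c_*-O(\sqrt t)-o(1)\big)\sqrt\alpha.
\]
It remains to take $t$ small and $\cK=\{\re s\ge t-1,\ |s|\le2/t\}$.
\end{proof}

\subsection{Elements of any fixed degree}

\begin{proof}[Proof of Theorem \ref{the-order}(i)]
Suppose that the claim fails. After decreasing $\alpha$ if necessary, we obtain a sequence of controllers and models with
\[
N\to\infty,\qquad\sqrt\alpha\le N^\delta,\qquad\sqrt\alpha/\log(N\Theta)\to\infty.
\]

\step{1}{Passing to the limit}
Apply Lemma \ref{lem-samp} to $F(-\zeta^2)/(c\eps)$ with $R=\sqrt{\alpha/2}$. Its hypotheses follow from Lemmas \ref{lem-nodes} and \ref{lem-F}(a), with $\log M\le c\log(N\Theta)$. For each small $\tau$, all sufficiently late members of the sequence thus satisfy
\[
|F(-\zeta^2)|\le c_\tau\eps\,e^{2\tau|\zeta|}\qquad\text{for }|\zeta|\le R/4.
\]
On $\{\re s>-\alpha\}$ consider the holomorphic functions
\begin{equation}\label{eq-WY}
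U_N=\frac QD,\qquad W_N=\frac{D^2e^\ell(P_N-P)}{\eps},\qquad Y_N=\frac{D(e^F-e^\ell)}{\eps}.
\end{equation}
By \eqref{eq-F}, $U_NW_N=Y_N$. We estimate $W_N$ and $Y_N$ on $\Omega$ by Lemma \ref{lem-fem}(b), \eqref{eq-ell} and the bound on $F$. On the omitted discs we use the maximum principle. Along a subsequence they converge locally uniformly to entire functions with
\[
|W|\le c(1+|\zeta|)^ce^{2|\im\zeta|},\qquad|Y|\le c_\tau e^{|\im\zeta|+3\tau|\zeta|}\quad\text{for all small }\tau>0.
\]
Lemma \ref{lem-fem}(c) gives $W\not\equiv0$, and by Lemma \ref{lem-nodes} the function $W$ has infinitely many zeros. The functions $U_N$ converge uniformly on every circle that avoids the zeros of $W$, and hence inside it. Their limit $U$ is entire, and $UW=Y$. From now on we regard $U,W,Y$ as even functions of $\zeta$. By \eqref{eq-interp},
\[
U(j\pi)=(-1)^j\mu_j\qquad\text{for all }j\in\Z.
\]

\step{2}{The exponential type of the limit}
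We use three facts from \cite[Chapters I, III and V]{Lev}. An entire quotient of functions of exponential type has exponential type. A nonzero even function of exponential type $b$ with polynomial growth on $\R$ has completely regular growth and indicator $b|\sin\vartheta|$, and it is a polynomial if $b=0$. The indicator of a product is the sum of the indicators if one factor has completely regular growth.

The second fact applies to $W$, and $b>0$ because $W$ has infinitely many zeros. The indicator of $Y$ is at most $|\sin\vartheta|$. So the indicator of $U$ is at most $(1-b)|\sin\vartheta|$, and the type of $U$ is less than $1$.

\step{3}{The contradiction}
Take $\varphi$ from Lemma \ref{lem-gap} with $t$ so small that $U\varphi$ has type less than $1$. The function $\zeta^2U\varphi$ is bounded on $\pi\Z$. By Cartwright's theorem \cite[Section 10.2]{Boa}, a function of type less than $1$ that is bounded on $\pi\Z$ is bounded on $\R$. Thus $U\varphi=O(\zeta^{-2})$ on $\R$. By the Paley--Wiener theorem its Fourier transform vanishes at the odd integers. Poisson summation gives
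\[
\sum_{j\in\Z}\mu_j\varphi(j\pi)=\sum_{j\in\Z}(-1)^j(U\varphi)(j\pi)=0.
\]
This contradicts the choice of $\varphi$.
\end{proof}

\subsection{The sharp constant}

\begin{proof}[Proof of Theorem \ref{the-sharp}(ii) and of the bound $\limsup\le1/c_*$ in (i)]
Suppose that one of the claims fails. After decreasing $\alpha$, we have a sequence with $N\to\infty$ and
\[
c_*\sqrt\alpha=(1+\theta)\log N
\]
for some fixed $\theta>0$. In both cases Lemma \ref{lem-F} gives $|F|\le N^{o(1)}$ on $\alpha\cK$, for every compact $\cK\subset\{\re s>-1\}$. Note that $\eps$ is comparable to $N^{-2}$.

\step{1}{The logarithm tends to zero}
Fix an admissible $\tau$ in Lemma \ref{lem-samp}. For a sufficiently small fixed $t>0$, the lemma applies to $N^tF(-\zeta^2)$ with $M=N^{2t}$ and $R=\sqrt{\alpha/2}$. It gives $|F|\le cN^{-t/2}$ on a disc $|s|\le\alpha/c$. The two-constants theorem, applied to $F(\alpha\,\cdot)$, then shows that $\max_{\alpha\cK}|F|\to0$ for every compact $\cK\subset\{\re s>-1\}$.

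\step{2}{Away from the spectrum}
Choose $l=c\log\alpha$ so that $|P(s)|+|P'(s)|\le\alpha^{-5}$ whenever $|\im\zeta|\ge l$. This is possible because $a<1$. Such points lie in $\Omega$. If they also lie in $\alpha\cK$, then
\[
\Delta(s)=\frac{\eta^2P(\eta)}{s-\eta}+O(\alpha^{-3}).
\]
Since $P(\eta)>0$, Lemma \ref{lem-fem}(d) gives $|P_N-P|\ge(c\alpha N^2)^{-1}$ at these points. By Step 1, $(P_N-P)Q=e^{F-\ell}-1$ is bounded there. Hence $|Q|\le c\alpha N^2$.

\step{3}{Near the spectrum}
Let $-\zeta^2\in\alpha\cK$ with $0\le\im\zeta<l$. Consider the disc of radius $2l$ centred at $\zeta_0=\re\zeta+il$. Its image in the $s$-plane lies in $\alpha\cK'$ for a fixed compact $\cK'\subset\{\re s>-1\}$. On this disc the functions in \eqref{eq-WY} satisfy
\[
|W_N|\le M_1:=\alpha^c,\qquad|QW_N|=|DY_N|\le\alpha^cN^2.
\]
By Step 2, $|W_N|\ge1/(c\alpha)$ at the centre. On the boundary circle,
\[
\log|Q|\le\log(\alpha^cN^2)+\log(M_1/|W_N|).
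\]
The last term is nonnegative, and its mean is $O(\log\alpha)$ by Jensen's inequality. The normalized Poisson kernel at $\zeta$ is at most $3$. Since $\log|Q|$ is subharmonic, $|Q(-\zeta^2)|\le\alpha^cN^2$.

We have shown that $|Q|\le\alpha^ce^{2c_*\sqrt\alpha/(1+\theta)}$ on $\alpha\cK$ for every $\cK$. This contradicts Lemma \ref{lem-Qlarge}.
\end{proof}

\section{Upper bounds}\label{sec-up}

\subsection{Robustness of the standard design}
In this subsection $V_0^N$ is any space as in the beginning of Section \ref{sec-gal}. Put $\Lambda=e^{c_*\sqrt\alpha}$. We call a model \emph{$\gamma$-accurate} if
\[
|P_N(s)-P(s)|\le\gamma|s|\qquad\text{for all }s\in\Omega\text{ with }\re s\ge-2\alpha.
\]

\begin{lem}\label{lem-ric}
There is $c$ such that the following hold for large $\alpha$ and every $\gamma$-accurate model.

(a) If $\gamma\le\alpha^{-c}$, then the standard design is well defined, and
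\[
(1+|s|)\,|Q_N(s)|\le\alpha^c\Lambda^2\qquad\text{for }\re s\ge-\alpha-2.
\]

(b) If $\gamma\le\alpha^{-c-1}\Lambda^{-2}$, then this controller has margin $\alpha$ for the PDE and for every $\gamma$-accurate model.
\end{lem}

\begin{proof}
\step{1}{The slow modes}
Let $\beta=(J+\frac12)^2\pi^2$ be the smallest number of this form with $\beta\ge\alpha+3$. For $j\le J$, the residues of $P_N$ in $|s+\lambda_j|<1$ sum to $\rho_j+O(\gamma\alpha)$, which has modulus at least $\alpha^{-c}$. By the min-max principle at most $J+1$ of the numbers $\lambda_j^N$ are below $\lambda_{J+1}$. So each of these discs contains exactly one eigenvalue of $A_0^N$, and it is simple. By the maximum principle, $sP_N-sP=O(\gamma)$ on compact subsets of $\{\re s>-1\}$. The function $sP$ has no zeros in this half-plane.

The operator $A^N$ is self-adjoint. Let $B_\mu$ and $C_\mu$ be the coordinates of $B^N$ and $C^N$ in an orthonormal eigenbasis, labelled by the eigenvalues $\mu$. They are bounded. For $\mu>-\beta$ the product $B_\mu C_\mu$ is the residue of $P_N/(s-\eta)$ at $\mu$. Hence $|B_\mu|,|C_\mu|\ge\alpha^{-c}$ for these $J+2$ eigenvalues. Define
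\[
b(s)=\prod_{\mu>-\beta}\frac{s-\mu}{s+2\beta+\mu}.
\]
We compare $b$ with $b_\beta=D/\Psi_\beta$. The zeros have moved by at most $1$, and the sums $\sum_{i\ne j}|\lambda_i-\lambda_j|^{-1}$ and $\sum_{i\le J}(\beta-\lambda_i)^{-1}$ are bounded. The extra factor for $\mu=\eta$ costs only a power of $\alpha$. Since $|b_\beta'(-\lambda_j)|\ge1/(2\Psi_\beta(0))$, formula \eqref{eq-cstar} gives
\begin{equation}\label{eq-b}
\begin{aligned}
|b'(\mu)|&\ge\alpha^{-c}/\Lambda&&\text{for }\mu>-\beta,\\
|b(s)|&\le\alpha^c/\Lambda&&\text{on compact subsets of }\C,\\
|b(s)|&\ge\alpha^{-c}|s(s-\eta)|/\Lambda&&\text{on compact subsets of }\{\re s>-1\}.
\end{aligned}
\end{equation}

\step{2}{The optimal costs}
Let $x_c=(t_0G_2,x_0)^\top$, where $|t_0|\le1$ and all coordinates $x_{0,\mu}$ have modulus at most $1$. We construct an input for $(A_c,B_c)$ with this initial state through its Laplace transform. Start with
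\[
\hat\kappa_1(s)=-\sum_{\mu>-\beta}\frac{x_{0,\mu}}{B_\mu}\,\frac{b(s)}{b'(\mu)(s-\mu)}.
\]
Then $\hat x_1=(s-A^N)^{-1}(x_0+B^N\hat\kappa_1)$ has no poles in $\{\re s\ge-\beta\}$. By \eqref{eq-b}, the $L^2$ norm of $\hat\kappa_1$ on the line $\re s=-\beta$ is at most $\alpha^c\Lambda$. The same holds for $\hat x_1$, because $\sum_\mu|\beta+\mu|^{-1}\le c$.

On each fixed circle $|s|=(j+\frac12)^2\pi^2>\eta$, the first two bounds in \eqref{eq-b} give $|\hat\kappa_1|+|C^N\hat x_1|\le\alpha^c$. So $|C^N\hat x_1|\le\alpha^c$ on compact sets.

Let $d=\dim Z_0$. Add to the input the term $\hat\kappa_2=bq/(s+2\beta)^d$, where $q$ is a polynomial of degree less than $d$. This creates no pole of $\hat x$ in the half-plane, and it adds
\[
\frac{bP_N}{s-\eta}\cdot\frac{q}{(s+2\beta)^d}
\]
to the output $\hat y=C^N\hat x$. On fixed small discs around the eigenvalues of $G_1$, the first factor is holomorphic and has modulus at least $\alpha^{-c}/\Lambda$. By Hermite interpolation there is $q$, with coefficients at most $\alpha^c\Lambda$, such that $t_0+\hat y$ vanishes at the zeros of $\det(s-G_1)$, with multiplicity. Then $\hat z_1=(s-G_1)^{-1}G_2(t_0+\hat y)$ has no poles in the half-plane either.

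All these transforms are strictly proper. Plancherel's theorem gives
\[
\int_0^\infty e^{2\beta t}\big(\|z_1\|^2+\|x\|^2+|\kappa|^2\big)\,dt\le\alpha^c\Lambda^2.
\]
The stabilizable subspace of $(A_c+\alpha_2,B_c)$ is $A_c$-invariant and contains all such $x_c$. Since $(G_1,G_2)$ is controllable, it is the whole space. So $\Pi_N$ exists, and by optimality
\[
\langle\Pi_Nx_c,x_c\rangle\le\alpha^c\Lambda^2.
\]
The construction of $\hat\kappa_1$ also applies to the pair $(A^N,(C^N)^*)$. It shows that $\Sigma_N$ exists and $\|\Sigma_N\|\le\alpha^c\Lambda^2$.

\step{3}{The closed-loop gain}
The diagonal entries of \eqref{eq-ricf} in the eigenbasis read
\[
|L^N_\mu|^2=1+2(\mu+\alpha_1)(\Sigma_N)_{\mu\mu}\le\alpha^c\Lambda^2.
\]
By Step 2 and scaling, $x_L=(G_2,-L^N)^\top$ satisfies $\langle\Pi_Nx_L,x_L\rangle\le\alpha^c\Lambda^4$. The optimal input for this initial state has the Laplace transform
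\[
f_K(s)=K^N(s-A_c-B_cK^N)^{-1}x_L.
\]
The Cauchy--Schwarz inequality gives $|f_K|\le\alpha^c\Lambda^2$ for $\re s\ge1-\alpha_2$.

Next put $f_L=(1-C^N(s-A^N)^{-1}L^N)^{-1}$. This function is bounded and holomorphic for $\re s\ge-\alpha_1$. On the boundary line, \eqref{eq-ricf} gives the return difference identity $|f_L|^{-2}=1+\|C^N(s-A^N)^{-1}\|^2$. Thus $|f_L|\le1$ in the half-plane.

Connect \eqref{eq-con} to the model and add a signal to the measurement. The transfer function from this signal to $e-C^Nz_2$ is $f_L$. The controller state satisfies
\[
\dot z=(A_c+B_cK^N)z+x_L(e-C^Nz_2).
\]
Therefore $(s-\eta)Q_N=-f_Kf_L$. Since $Q_N$ is holomorphic near $\eta$, this proves (a).

\step{4}{Transfer of the margin}
Choose $\alpha'\in[\alpha,\alpha+2]$ so that the line $\re s=-\alpha'$ lies in $\Omega$. Under the assumption of (b), $|(P_N-P)Q_N|<1$ on this line and at all distant points to its right. By \eqref{eq-ratio} and the argument principle, $\chi D_N/(\chi_ND)$ has equally many zeros and poles in $\{\re s\ge-\alpha'\}$.

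There $\chi_N$ has no zeros, and by Step 1 the functions $D$ and $D_N$ have equally many. Hence $\chi$ has none. The same argument applies with another $\gamma$-accurate model in place of the PDE.
\end{proof}

\subsection{Finite element and $hp$ spaces}
Suppose that $\lambda_j^N-\lambda_j\le\frac12$ whenever $\lambda_j\le2\alpha+1$. Let $s\in\Omega$ with $\re s\ge-2\alpha$. Then $|(\lambda+\eta)/(\lambda+s)|\le c\alpha$ for all $\lambda=\lambda_j$ and all $\lambda=\lambda_j^N$. Hence $\|S_N\|\le c\alpha$, and \eqref{eq-err} gives
\begin{equation}\label{eq-acc}
|P_N(s)-P(s)|\le\|g^\perp\|+c\alpha\|v^\perp\|,\qquad\|v\|_{H^2}\le c\alpha|s|.
\end{equation}
Under {\sf A1}, Lemma \ref{lem-fem}(a) verifies the hypothesis when $N\ge\alpha^c$. Since $\|f^\perp\|\le cN^{-2}\|f\|_{H^2}$, the model is then $\gamma$-accurate with
\begin{equation}\label{eq-gam}
\gamma=c\alpha^2N^{-2}.
\end{equation}

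\begin{proof}[Proof of Theorem \ref{the-ric} and completion of Theorem \ref{the-sharp}(i)]
(i) This follows from \eqref{eq-gam} and Lemma \ref{lem-ric}(b). The same controller also has margin $\alpha$ for the model with $2N$ elements. Hence $\liminf\sqrt{\alpha_N^*}/\log N\ge1/c_*$, which completes the proof of Theorem \ref{the-sharp}.

(ii) The controller \eqref{eq-con} has order $pN+2+\dim Z_0$ and has margin $\alpha$ for its model. Suppose that it has margin $\alpha$ for the PDE. Theorem \ref{the-order}(i) then gives $\sqrt\alpha\le c\log N$ for $N\ge N_0$. This is the first claim.

If the standard design succeeds, the first claim shows that $N\ge e^{\sqrt\alpha/c}$. So Lemma \ref{lem-ric}(a) applies, and $\Theta\le c\sqrt\alpha\le c\log N$. The second claim now follows from Theorem \ref{the-sharp}(ii).

(iii) Let $s\in\Omega$ with $\re s\ge-2\alpha$. We have $(v+g)'=\sinh(\xi\sqrt s)/\sinh\sqrt s$. This function of $\xi$ is bounded by $e^{c\sqrt\alpha}$ on the rhombus $|\arg(1\pm\xi)|\le\pi/6$. For $|s|\le4\alpha$ this holds because $|D|\ge1/c$ on $\Omega$. For $|s|\ge4\alpha$ it holds because $|\arg\sqrt s|\le\pi/3$. The same bound holds for $g'$, and for the derivative of any unit vector in the span of the $e_j$ with $\lambda_j\le2\alpha+1$.

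The rhombus contains a Bernstein ellipse of fixed parameter around each element except the last. On these elements we approximate the derivatives by polynomials of degree $m-1$, with error at most $e^{c\sqrt\alpha-m/c}$. On the last element, of length $2^{-m}$, we approximate them by zero. After integration we obtain
\[
\|v^\perp\|+\|g^\perp\|+t_j\le e^{c\sqrt\alpha-m/c}\qquad\text{for }\lambda_j\le2\alpha+1.
\]
By \eqref{eq-minmax} and \eqref{eq-acc}, Lemma \ref{lem-ric}(b) applies once $m\ge c\sqrt\alpha$.
\end{proof}

\subsection{Common controllers on coarser meshes}

\begin{proof}[Proof of Theorem \ref{the-order}(ii)]
We follow the interpolation argument of \cite{YouBonLu,VidVis}. It suffices to treat $\sqrt\alpha=N^\delta$. We decrease $\delta$ so that Lemma \ref{lem-ric}(a) applies, which does not affect part (i). Let $Q^0$ be the function $Q_N$ of the standard design. Choose $\alpha'$ as in Step 4 above, and put
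\[
\cH=\{\re s\ge-\alpha'\},\qquad b=\prod_{\mu\in\sigma(A^N)\cap\cH}\frac{s-\mu}{s+\alpha'+1},\qquad\Phi=\prod_{0<\lambda_j<\alpha'}\frac{s+\lambda_j^N}{s+\lambda_j}.
\]
Let $q$ be a real strictly proper rational function without poles in $\cH$. By the Youla parametrization, $Q^0+b^2q/(s-\eta)$ is the function $Q_N$ of a controller with margin $\alpha'$ for the model. By \eqref{eq-ratio}, this controller has margin $\alpha'$ for the PDE if $f_1+qf_2$ has no zeros in $\cH$, where
\[
f_1=\frac{1+(P-P_N)Q^0}{\Phi},\qquad f_2=\frac{(P-P_N)\,b^2}{(s-\eta)\Phi}.
\]
Both functions are holomorphic on $\cH$. In $\cH$ the function $P$ decays faster than every power of $1/|s|$, and $P_N$ is a nonzero rational function. So $f_1$ and $f_2$ have asymptotic expansions in powers of $1/s$, and $f_1(\infty)=1$. Moreover, $f_2$ has finitely many zeros and vanishes to finite order at infinity.

The zeros of $f_2$ are $0$, $\eta$ and the zeros of $P-P_N$. At $0$ and $\eta$ we have $P_NQ^0=1$, so $f_1=P/(P_N\Phi)>0$ there. At the other zeros $f_1=1/\Phi\ne0$. By the last claim of Lemma \ref{lem-nodes}, this value is positive at the real ones.

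Hermite interpolation of $\log f_1$ now gives a real polynomial $f_0$ in $1/(s+\alpha'+1)$ such that $q_0=(e^{f_0}-f_1)/f_2$ is holomorphic on $\cH$ and vanishes at infinity. The function $q_0$ is a uniform limit on $\cH$ of admissible rational functions $q$. Since $f_2$ is bounded and $|e^{f_0}|$ is bounded away from zero, $f_1+qf_2$ has no zeros when $q$ is close to $q_0$.
\end{proof}

\section{Final remarks}

For the system \eqref{eq-heat} and uniform linear elements, the Galerkin order required by the standard design is $e^{(c_*+o(1))\sqrt\alpha}$. No controller improves this exponent if its margin must also be confirmed on the mesh refined by a factor of two. The lower bounds include controllers obtained by model reduction, provided that the reduced controller keeps the margin on the models concerned.

The failure proved here is a loss of the prescribed margin. It becomes a loss of stability for the equation $w_t=w_{\xi\xi}+\alpha w$. With the splitting of \cite{PhaPau} into diffusion and reaction parts, the transfer functions from $u$ to $y$ are then $P(s-\alpha)$ and $P_N(s-\alpha)$. Section \ref{sec-low} does not use the location of the zeros of $k_0$. Its lower bounds therefore apply to plain stabilization of this equation.

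We have not determined the sharp constant for $p\ge2$, or the exact least order in Theorem \ref{the-order}(ii). The identification of $c_*$ uses the term $\eta^2P(\eta)/(s-\eta)$ in $\Delta$, which comes from the extension, so other discretizations of the boundary input may have other constants. General sensors and multi-dimensional domains also remain open.

\end{document}
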